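# Can Imitators Learn to Plan? A Boundedly Rational Approach to Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Each member of an infinite population faces her own copy of an unknown finite Markov decision problem with payoffs in $[0,1]$. She remembers only her routine (a stationary policy), and sees the routines and current payoffs of a few others. We study the following rule. With probability $\delta$, keep the routine whatever it paid. Otherwise observe two others and copy one of them, with a probability that is linear in their payoff difference.

If a routine that is optimal for the discount factor $\delta$ is initially in use, the population learns to behave optimally. Its total loss has a bound that does not depend on the problem. With two routines, every finite-sample rule that always learns in this sense is equivalent to this rule, up to one rate parameter. The same holds for any number of routines among rules that decide whom to copy by payoffs alone.

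We also treat finite populations with experimentation, imitation of single actions at a small rate in irreducible problems, and limit points in dynamic games.

*JEL Classification:* C61, C73, D83.

*Keywords:* social learning, imitation, bounded rationality, dynamic programming, discounting, replicator dynamic.

## 1 Introduction

Much of what people copy from each other pays off with a delay. Saving, training and maintenance lower today's payoff and change tomorrow's circumstances. An imitator sees only how others are doing now. She cannot tell whether a high payoff comes from a good routine, from running down a stock, or from a stock built under a routine that has since been abandoned. Imitation therefore seems unsuited to decisions that call for planning.

Schlag [17] showed that imitation can replace optimization when decisions have no lasting consequences. In a multi-armed bandit, memoryless individuals who imitate in proportion to payoff differences generate the replicator dynamic and learn the best action in use. We ask whether imitation can also replace dynamic programming.

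We keep Schlag's restrictions on information but give each individual a private state, which her behavior affects and which she keeps when she changes her routine. The answer is positive, and it comes with a specific prescription:

- reconsider your routine with a fixed probability $1-\delta$, regardless of your own payoff;
- when you do, observe two others and leave yourself out of the comparison;
- copy one of the two, favoring the more successful in proportion to the difference between their current payoffs.

We call this a *bystander rule*. Its slope $\sigma\in(0,1]$ is called the rate.

Suppose that in an infinite population a share $p>0$ initially uses routines that are optimal for the discount factor $\delta$. Theorem 1 shows that the loss relative to a fully informed dynamic programmer, summed over all rounds, is at most
$$\frac{6\ln(1/p)}{\sigma(1-\delta)}.$$
The bound does not involve the number of states. It needs no ergodicity, and imitation need not be slow relative to the movement of states. Nobody in the population forecasts or discounts. The probability of not reconsidering becomes the discount factor.

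Theorem 2 is the converse. With two routines, any rule of any finite sample size that always learns the optimum is equivalent to a bystander rule. For more routines the same holds among rules that select whom to copy by payoffs alone. Within these classes, one observation is too few and more than two add nothing. Schlag's own rule can lead everyone to a routine that is inferior at every discount factor.

Three further theorems relax the setting. A finite population that is large relative to the number of routines, and that occasionally experiments, has a small long-run loss from any initial condition. In irreducible problems, and at a small rate, it suffices that each individual holds and passes on a single action. In anonymous dynamic games, if all routines are initially present and play converges, then its limit is a stationary equilibrium of the discounted game.

Sections 2 to 4 set up the model. Section 5 contains the identity behind the positive results, and Section 6 the counterexample. Sections 7 and 8 characterize and compare the efficient rules. Sections 9 to 11 give the extensions, and Section 12 discusses earlier work. The longer proofs are in the appendices.

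## 2 Dynamic Bandits

Let $A$ be a finite set of $n\ge2$ *routines*. A *dynamic bandit* consists of a finite set of states $\mathcal S$ and, for each $i\in A$ and $s\in\mathcal S$, a finitely supported distribution $P_i(\cdot\mid s)$ on $[0,1]\times\mathcal S$. An individual in state $s$ who uses routine $i$ draws her payoff and her next state from this distribution. Let $r_i(s)$ be the expected payoff and $Q_i$ the transition matrix.

With one state this is a multi-armed bandit. Any finite Markov decision problem is a dynamic bandit whose routines are the maps from states to actions.

A simple subclass will be useful. In a *project bandit of length $T$* there is a starting state $o$. An individual who uses routine $i$ in $o$ draws a stream $(x_0,\dots,x_{T-1})$ from a finitely supported lottery $\rho_i$. She receives these payoffs in this and the following $T-1$ rounds, whichever routines she holds meanwhile, and then returns to $o$. The other states record the remaining stream.

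The population is a continuum with independent draws. We describe it by the routine $I_t$, state $S_t$ and payoff $X_t$ of a randomly selected member in round $t=0,1,\dots$ Expectations and covariances are population averages.

## 3 Behavioral Rules

After each round an individual samples $m$ others independently at random and sees their routines and current payoffs. A *behavioral rule* $F$ maps her own routine and payoff, together with these $m$ pairs, to a distribution over her next routine. It cannot depend on states, on time, on earlier observations or on the bandit. The sample size $m$ is finite and is part of the rule.

A rule is *imitating* if it selects only the individual's own routine or a sampled one. It is *payoff based* if it selects one of the $m+1$ individuals, with probabilities depending only on the $m+1$ payoffs, and adopts that individual's routine.

Let $q(j,x;\lambda)\in\Delta(A)$ be the average of $F$ when the own pair is $(j,x)$ and the sampled pairs are drawn from $\lambda$. Let $\lambda_t$ be the distribution of $(I_t,X_t)$. When everyone uses $F$, the distribution of $I_{t+1}$, given the individual's history including $X_t$ and $S_{t+1}$, is $q(I_t,X_t;\lambda_t)$.

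Two rules are *equivalent* if they have the same $q(j,x;\lambda)$ for all finitely supported $\lambda$ and all $(j,x)$ in the support. Equivalent rules generate the same process.

The *bystander rule* with inertia $\delta\in(0,1)$ and rate $\sigma\in(0,1]$ has $m=2$. With probability $\delta$ the individual keeps her routine. Otherwise, having sampled $(j,y)$ and $(k,z)$, she adopts $j$ with probability $\frac12+\frac\sigma2(y-z)$ and $k$ with the remaining probability.

For $B\subseteq A$ write $J_t=\mathbf 1\{I_t\in B\}$ and $p_t=EJ_t$. Averaging over the two observations, the bystander rule gives
$$E[J_{t+1}\mid I_t,S_t,X_t,S_{t+1}]=\delta J_t+(1-\delta)\big(p_t+\sigma\operatorname{Cov}(J_t,X_t)\big).\tag{1}$$

## 4 Selection of Rules

Fix $\delta\in(0,1)$. The Bellman equation
$$v(s)=\max_{i\in A}\{(1-\delta)r_i(s)+\delta Q_iv(s)\}$$
has a unique solution $v:\mathcal S\to[0,1]$. It is the highest normalized discounted payoff attainable by someone who knows the bandit, sees her state and may switch routines at will [16, Chapter 6].

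For any $w:\mathcal S\to[0,1]$ put
$$g_w(i,s)=w(s)-(1-\delta)r_i(s)-\delta Q_iw(s).$$
The *gap* $g=g_v$ takes values in $[0,1]$. Routine $i$ is *optimal* if $g(i,s)=0$ for all $s$. An optimal routine exists whenever $A$ consists of all maps from states to actions. One also exists in every project bandit, where the optimal routines are those that maximize $U_i=E_{\rho_i}\sum_t\delta^tx_t$.

Let $\bar g_t=Eg(I_t,S_t)$. The *loss* in round $t$ is the difference between what the population could obtain from then on and what it does obtain:
$$\ell_t=Ev(S_t)-(1-\delta)\sum_{k\ge0}\delta^kEX_{t+k}=\sum_{k\ge0}\delta^k\bar g_{t+k}.\tag{2}$$
The second equality follows by telescoping. In particular, $\ell_t\to0$ if and only if $\bar g_t\to0$.

Schlag [17] requires expected payoffs to rise in every round. That would rule out investment, so we use a long-run criterion, as in [18]. A rule is **$\delta$-efficient** if $\ell_t\to0$ in every dynamic bandit with routine set $A$, from every initial distribution in which some optimal routine has a positive share.

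## 5 A First Lemma

The share of an optimal routine may fall while its users invest. The quantity to follow is its share, corrected for how well placed its users are.

**Lemma 1.** *Let everyone use the bystander rule with inertia $\delta$ and rate $\sigma$. For $B\subseteq A$ and $w:\mathcal S\to[0,1]$ let*
$$L_t=p_t+\sigma\operatorname{Cov}(J_t,w(S_t)).$$
*Then $p_t^2\le L_t\le\min\{2p_t,1\}$ and*
$$L_{t+1}-L_t=-\sigma\operatorname{Cov}\big(J_t,g_w(I_t,S_t)\big).\tag{3}$$

**Proof.** The covariance of $J_t$ with a variable in $[0,1]$ is at most $p_t(1-p_t)$ in absolute value. This gives the bounds. By (1),
$$p_{t+1}=p_t+\sigma(1-\delta)\operatorname{Cov}(J_t,X_t),$$
$$\operatorname{Cov}(J_{t+1},w(S_{t+1}))=\delta\operatorname{Cov}(J_t,w(S_{t+1})).$$
Hence
$$L_{t+1}=p_t+\sigma\operatorname{Cov}\big(J_t,(1-\delta)X_t+\delta w(S_{t+1})\big).$$
Given $(I_t,S_t)$, the second argument of this covariance has mean $w(S_t)-g_w(I_t,S_t)$. ∎

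Individuals compare current payoffs, but the corrected share responds to current payoff plus discounted continuation value. Since (3) concerns a single round, it also holds when the bandit changes between rounds.

## 6 The Drawback of Proportional Imitation

Under the rule selected in [17], an individual with payoff $x$ who samples someone with payoff $y$ copies her with probability $\max\{y-x,0\}$.

Consider a project bandit of length three with $A=\{0,1\}$. Routine 0 yields $(\frac12,\frac12,\frac12)$. Routine 1 yields $(\frac25,1,1)$ or $(\frac25,0,0)$ with equal probability. Thus routine 1 pays a fee for a fair gamble and is inferior at every discount factor.

**Proposition 1.** *Suppose everyone starts in $o$, a share $p\in(0,1)$ uses routine 1, and all follow the proportional imitation rule above. Then the share that takes the gamble converges to one.*

**Proof.** Under this rule the share of routine 1 changes in each round by $\operatorname{Cov}(I_t,X_t)$. Call the gamblers winners or losers according to their stream.

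After the first round only gamblers switch. A fraction $u=1-(1-p)/10$ of both winners and losers keeps routine 1.

In the second round the covariance is zero. Winners do not switch. A loser copies a winner with probability $p/2$ and a non-gambler with probability $(1-p)/2$. The fraction of losers holding routine 1 thus becomes $u(1+p)/2$.

In the third round the covariance is $\frac p4\big(u-\frac{u(1+p)}2\big)=up(1-p)/8$. The next project therefore starts with the share
$$pu\Big(1+\frac{1-p}8\Big)=p\Big(1+\frac{1-p^2}{80}\Big).$$
The iterates of this map increase to one. ∎

This is survivorship bias. Losers abandon the routine and take their losses with them, while winners stay and advertise it. Under a bystander rule both reconsider equally often.

## 7 A Characterization of the Efficient Rules

**Theorem 1.** *Every bystander rule with inertia $\delta$ is $\delta$-efficient. If the optimal routines have initial share $p_0>0$, then*
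$$\sum_{t\ge0}\ell_t\le\frac{6\ln(1/p_0)}{\sigma(1-\delta)}.$$
*If $I_0$ and $S_0$ are independent, 6 can be replaced by 3.*

**Proof.** Apply Lemma 1 with $w=v$ and with $B$ the set of optimal routines. Since $J_t\,g(I_t,S_t)=0$, equation (3) reads
$$L_{t+1}-L_t=\sigma p_t\bar g_t .$$
Thus $0<L_t\le L_{t+1}\le3p_t$, and
$$\ln L_{t+1}-\ln L_t\ge\frac{L_{t+1}-L_t}{L_{t+1}}\ge\frac\sigma3\bar g_t .$$
As $L_t\le1$, we obtain $\sum_t\bar g_t\le(3/\sigma)\ln(1/L_0)$. Now $L_0\ge p_0^2$ in general, and $L_0=p_0$ under independence. Finally, (2) gives $\sum_t\ell_t\le\sum_t\bar g_t/(1-\delta)$. ∎

The converse allows rules that treat routines asymmetrically, react to their popularity, experiment, or depend on payoffs in any way.

**Theorem 2.** *Let $n=2$. A behavioral rule of any finite sample size is $\delta$-efficient if and only if it is equivalent to a bystander rule with inertia $\delta$ and some rate $\sigma\in(0,1]$.*

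Sufficiency is Theorem 1. Necessity is proved in Appendix A, using only project bandits of length at most three.

**Corollary 1.** *Let $n\ge2$.*

*i) When only two given routines are in use, a $\delta$-efficient imitating rule is equivalent to a bystander rule with inertia $\delta$.*

*ii) A payoff based rule is $\delta$-efficient if and only if it is equivalent to a bystander rule with inertia $\delta$.*

*iii) No imitating rule with $m=1$ is $\delta$-efficient.*

**Proof.** For i), make all other routines copies of one of the two. They never enter, so Theorem 2 applies.

Under a payoff based rule, the probability of adopting $i$ is unchanged if routines are relabeled or if all routines other than $i$ are merged. The formula for two routines therefore determines $q$. With Theorem 1 this gives ii).

For iii), note that $q$ is affine in $\lambda$ when $m=1$, whereas the covariance in (1) is not. ∎

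## 8 Selecting among Efficient Rules

For $p\in(0,1)$ let $W(F,p)$ be the supremum of $\sum_t\ell_t$ under $F$. The supremum is over all dynamic bandits and all initial distributions in which routines and states are independent and the optimal routines have share $p$. By this measure the bystander rule with rate one is best up to a factor of three.

**Proposition 2.** *Every $\delta$-efficient imitating rule, of any finite sample size, satisfies $W(F,p)\ge\ln(1/p)/(1-\delta)$. The bystander rule with inertia $\delta$ and rate one satisfies $W(F,p)\le3\ln(1/p)/(1-\delta)$.*

**Proof.** The upper bound is in Theorem 1. For the lower bound take one state. Let one routine pay $\Delta>0$ and all others pay 0, and let only two routines be in use.

Then $\bar g_t=(1-\delta)\Delta(1-p_t)$, and Corollary 1 gives $p_{t+1}=p_t(1+\sigma\bar g_t)$. Since $p_t\to1$, we have $\sum_t\bar g_t\ge\ln(1/p)$. By (2),
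$$\sum_t\ell_t=\sum_t\frac{1-\delta^{t+1}}{1-\delta}\,\bar g_t\ge\frac{\ln(1/p)-\Delta}{1-\delta}.$$
Let $\Delta\to0$. ∎

## 9 Finite Populations

In a finite population an optimal routine may be absent, or may be lost by chance. A little experimentation deals with both problems.

Consider $N$ individuals who draw payoffs and states independently. Each follows the bystander rule with inertia $\delta$ and rate $\frac12$, sampling with replacement from the whole population, herself included. The only change is that an individual who reconsiders picks a uniformly random routine with probability $\varepsilon$. Define $\ell_t$ by (2), with expectations also taken over the random evolution of the population.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $N\ge2Kn/(1-\delta)$ and $\varepsilon=Kn/((1-\delta)N)$. In every dynamic bandit that has an optimal routine, from every initial configuration and for every $T\ge1$,*
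$$\frac1T\sum_{t<T}\ell_t\le\frac1{1-\delta}\Big(\frac{8\ln(N+1)}T+\frac{64Kn}N\Big).$$

The proof is in Appendix B. It works directly with the finite process, so the horizon may be arbitrarily long for fixed $N$.

## 10 Imitating Single Actions

A complete routine may be hard to communicate, and the number of routines grows exponentially with the number of states. In irreducible problems the population can divide the task.

Consider a Markov decision problem with finite state set $\mathcal S$, finitely many actions and payoffs in $[0,1]$. Call it *irreducible* if every map from states to actions induces an irreducible Markov chain.

The infinite population is split into groups, one for each state. A member of group $s$ holds a single action, her *maxim*, which she uses whenever she is in state $s$. In any other state $s'$ she asks a random member of group $s'$ and follows that person's maxim for one round. Maxims are revised within each group by the bystander rule. The payoffs compared are those of the current round, in whatever states they were earned.

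Let $p_t(a|s)$ be the share of group $s$ with maxim $a$. Assume that initially, in each group, all maxims are present and are independent of the members' states.

**Theorem 4.** *There is $\sigma_0>0$, depending only on $\delta$ and $|\mathcal S|$, such that the following holds for every rate $\sigma\le\sigma_0$. In every irreducible problem, $p_t(a|s)\to0$ for each action $a$ that is not optimal in state $s$ at the discount factor $\delta$.*

The proof is in Appendix C. The admissible rate does not depend on the transition probabilities or on how rarely a state is visited.

## 11 A Dynamic Game Setting

Return to one infinite population whose routines are all the maps from states to actions. Now let expected payoffs and transition probabilities depend continuously on the current distribution $\tau_t$ of state-action pairs. This is an anonymous sequential game (Jovanovic and Rosenthal [11]).

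Freezing the distribution at $\tau$ gives a Markov decision problem. We call $\tau$ a *stationary equilibrium* if it reproduces its own state distribution and is supported on pairs $(s,a)$ such that $a$ is optimal in $s$ in the frozen problem, at the discount factor $\delta$.

**Theorem 5.** *Let everyone use the same bystander rule with inertia $\delta$.*

*i) If all routines are initially in use and $\tau_t\to\tau$, then $\tau$ is a stationary equilibrium.*

*ii) Every stationary equilibrium is the state-action distribution of a rest point.*

**Proof.** Let $v$, $g$, $r$ and $Q$ refer to the problem frozen at $\tau$.

i) The state distribution is reproduced by continuity. Apply Lemma 1 with $w=v$ and $B=\{i\}$, where $i$ is optimal in the frozen problem. The function $g_w$ of round $t$ converges uniformly to $g$, so
$$L_{t+1}-L_t=\sigma p_t\big(E_\tau g+o(1)\big).$$
Here $p_t\ge L_t/2$, and $L_t>0$ because $p_t\ge\delta^tp_0$. If $E_\tau g>0$, then $L_t$ eventually grows geometrically, contradicting $L_t\le1$.

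ii) Let $d$ be the state distribution of $\tau$ and put $\omega_i=(1-\delta)\sum_k\delta^kdQ_i^k$. By [3, Theorem 3.2], the nonnegative solutions $\tau'$ of
$$\sum_a\tau'(s',a)=(1-\delta)d(s')+\delta\sum_{s,a}\tau'(s,a)Q(s'|s,a)$$
are the convex combinations of the measures $\omega_i(s)\mathbf 1\{a=i(s)\}$. Since $\tau$ is a solution, it is such a combination, with weights $\beta_i$ say. Give the pair $(i,s)$ mass $\beta_i\omega_i(s)$.

If $\beta_i>0$, then $g(i,\cdot)$ vanishes on the support of $\omega_i$. Together with $\omega_i=(1-\delta)d+\delta\omega_iQ_i$, this gives $\omega_i\cdot r_i=d\cdot v$. All routines in use thus have the same mean current payoff. By (1), the next mass of routine $i$ is $\delta\beta_i\omega_iQ_i+(1-\delta)\beta_id=\beta_i\omega_i$. ∎

Part ii) shows where the discount factor comes from. At a rest point, the time since an individual last reconsidered is geometrically distributed. The average current payoff of a routine's users is therefore its normalized discounted value.

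## 12 Discussion

The informational assumptions, and the idea that performing well in all environments forces linearity in payoffs, are due to Schlag [17]. Larger samples are studied in [18] and by Hofbauer and Schlag [10]. In those models, which have no individual states, additional observations give new and faster rules. Theorem 2 shows that, with two routines, delayed consequences remove this freedom. A comparison probability of the form $\frac12+\frac\sigma2(y-z)$, applied to oneself and one other individual, appears in [19].

The closest predecessor of our main idea is Asano, Kolb, Heitzig and Farmer [5]. In their growth model, households copy the savings rate of the neighbor who consumes most. Simulations and an approximate calculation show that infrequent revision acts like patience. That insight is theirs. Their effective discount rate depends on the technology, and slow revision produces persistent oscillations. To our knowledge, exact optimality in all Markov decision problems, and the characterization of the rules that achieve it, are new.

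Lettau and Uhlig [14] show that learning among rules of thumb can miss the dynamic programming solution by favoring rules used in good states. Allen and Carroll [2] find individual learning of consumption rules very slow and point to social learning. The bias in Section 6 is of the kind described by Denrell [7]. Evolutionary models with individual states, such as [4, 8], let selection act on long-run values, whereas our individuals see one realized payoff per person. Regret bounds for memoryless finite populations without individual states are given in [6, 13].

The correction in Lemma 1 is inspired by Fisher's reproductive value [9], whose connection with dynamic programming is developed by McNamara [15]. There, types multiply by producing offspring. Here a routine passes to someone whose state was shaped by its competitors. Equations (2) and (13) are versions of the performance difference identity [12]. The last step of Appendix C follows a familiar pattern in the analysis of policy gradient methods [1].

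Our results have limits. For $n\ge3$ we have not classified rules that condition on the identity of routines. The necessity proof uses periodic problems, so a weaker efficiency requirement may admit more rules. Theorem 4 gives no rate of convergence and does not cover reducible problems. Theorem 5 does not assert that play converges.

## A The Proof of Theorem 2

Let $A=\{0,1\}$ and let $F$ be $\delta$-efficient. Identify $q(j,x;\lambda)$ with the probability of routine 1. For $(I,X)\sim\lambda$ put
$$p(\lambda)=EI,\qquad C(\lambda)=\operatorname{Cov}(I,X),\qquad D(\lambda)=Eq(I,X;\lambda)-p(\lambda).$$

Fix a finite payoff set $\mathcal X\supseteq\{0,1\}$. Since the sample is finite, $q(j,x;\cdot)$ and $D$ are polynomials in the masses of $\lambda\in\Delta(\{0,1\}\times\mathcal X)$. We repeatedly use the fact that a polynomial identity which holds on a nonempty open subset of an affine space holds on the whole space.

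**Step 1: ties leave the shares unchanged.** Take a project bandit of length $T$, with everyone starting in $o$ and a share $p\in(0,1)$ using routine 1. Let $\Phi(p)$ be the share after $T$ rounds.

Suppose $U_1>U_0$. The average gap in round $kT$ is $(1-\delta)(U_1-U_0)(1-\Phi^k(p))$, so efficiency gives $\Phi^k(p)\to1$. Hence the continuous function $\Phi(p)-p$ has no zero in $(0,1)$. It cannot be negative throughout, since the iterates would then be nonincreasing. Thus $\Phi(p)>p$. Symmetrically, $U_1<U_0$ implies $\Phi(p)<p$.

A tie can be broken in either direction by mixing one lottery slightly with the stream of ones and the other with the stream of zeros. By continuity, $U_1=U_0$ implies $\Phi(p)=p$.

Any joint distribution of $(I_0,X_0,\dots,X_{T-1})$ on $\{0,1\}\times\mathcal X^T$ with $0<EI_0<1$ arises from a project bandit. Moreover, $\sum_t\delta^t\operatorname{Cov}(I_0,X_t)=p(1-p)(U_1-U_0)$. Therefore
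$$\sum_{t<T}\delta^t\operatorname{Cov}(I_0,X_t)=0\quad\Longrightarrow\quad\sum_{t<T}D(\lambda_t)=0.\tag{4}$$
The case $T=1$ also shows that $D(\lambda)$ has the sign of $C(\lambda)$ whenever $0<p(\lambda)<1$.

Call $\lambda$ *binary* if its payoffs lie in $\{0,1\}$. Its masses are then polynomials in $p=EI$, $a=EX$ and $c=\operatorname{Cov}(I,X)$. Write $d(p,a,c)$ for the resulting polynomial $D$. For $p,a\in(0,1)$ it has the sign of $c$ when $c$ is small. In particular it is not constant in $c$, and $d(p,a,0)\equiv0$.

**Step 2: the own payoff is ignored.** Let $\lambda$ be near the uniform distribution on $\{0,1\}\times\mathcal X$, at which $C=D=0$. Let $a$ be near $\frac12$, and write $p,C,D$ for the values at $\lambda$. Take any function $h(j,x)$ with $Eh(I,X)=E[Ih(I,X)]=0$.

Let $(I_0,X_0)\sim\lambda$, and let $X_1\in\{0,1\}$ have conditional mean
$$a-\frac{C\,(I_0-p)}{\delta p(1-p)}+\epsilon h(I_0,X_0).$$
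This lies in $(0,1)$ for small $\epsilon$. Since $\operatorname{Cov}(I_0,X_1)=-C/\delta$, (4) gives
$$d\big(p+D,\;a,\;\operatorname{Cov}(I_1,X_1)\big)=-D.\tag{5}$$

The third argument is affine in $\epsilon$, with slope $E[q(I,X;\lambda)h(I,X)]$. A nonconstant polynomial takes each value finitely often, so this slope is zero. As $h$ was arbitrary, $q(j,x;\lambda)$ is a linear combination of $1$ and $j$. It is thus independent of $x$ for an open set of $\lambda$, and hence for all $\lambda$.

Put $b(\lambda)=q(1,x;\lambda)-q(0,x;\lambda)$. For any function $Y$ of the stream we now have
$$\operatorname{Cov}(I_{t+1},Y)=b(\lambda_t)\operatorname{Cov}(I_t,Y).\tag{6}$$
Equation (5) becomes a polynomial identity in $\lambda$ and $a$:
$$d\big(p(\lambda)+D(\lambda),\;a,\;-b(\lambda)C(\lambda)/\delta\big)=-D(\lambda).\tag{7}$$

**Step 3: $b=\delta$ for binary distributions.** Fix $a\in(0,1)$. Regard $b$ and $d$, on binary distributions with mean payoff $a$, as polynomials in $(p,c)\in\mathbb R^2$. Define
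$$H(p,c)=\big(p+d(p,c),\,-b(p,c)\,c/\delta\big).$$
Then (7) says that $d\circ H=-d$.

Write $d=c^ke$, where $e$ is a polynomial and $e(\cdot,0)$ is not identically zero. The sign property in Step 1 shows that $k$ is odd. Hence
$$e=(b/\delta)^k\,(e\circ H).\tag{8}$$
Since $H(p,0)=(p,0)$, it follows that $b(p,0)=\delta$. The Jacobian of $H$ at $(p,0)$ therefore has determinant $-1$. So the image of every iterate $H^j$ contains a neighborhood of $(p,0)$.

Iterating (8) gives, for every $l$,
$$e=(e\circ H^l)\prod_{j<l}\big((b\circ H^j)/\delta\big)^k .$$
All factors are nonzero polynomials, so their degrees add. Taking $l>\deg e$, we find that some $b\circ H^j$ is constant. Thus $b$ is constant on a neighborhood of $(p,0)$, and so $b\equiv\delta$.

**Step 4: $d$ is proportional to $c$.** Let $f_{a,c}(p)=p+d(p,a,c)$. Take binary $X_0,X_1,X_2$, independent given $I_0$, with means $a_t\in(0,1)$ and $\operatorname{Cov}(I_0,X_t)=\delta^{-t}c_t$. Choose the $c_t$ small and summing to zero. By (6) and Step 3, $\operatorname{Cov}(I_t,X_t)=c_t$. So (4) yields the polynomial identity
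$$f_{a_2,-c_0-c_1}\circ f_{a_1,c_1}\circ f_{a_0,c_0}=\mathrm{id}.\tag{9}$$

Setting $c_1=0$ gives $f_{a',-c}\circ f_{a,c}=\mathrm{id}$ for all $a,a'$. Hence $f_{a,c}$ has degree one in $p$ and does not depend on $a$. Write it as $u(c)p+z(c)$ with polynomials $u$ and $z$.

From $u(c)u(-c)=1$ and $u(0)=1$ we get $u\equiv1$. Then (9) shows that $z$ is odd and additive. Thus $d(p,a,c)=\kappa c$ for a constant $\kappa$, which is positive by Step 1.

**Step 5: general payoffs.** Let $\lambda$ again be near uniform, with payoff marginal $\nu$ and with $p=p(\lambda)$, $C=C(\lambda)$. Let $X_1\sim\nu$ and
$$\Pr(I_0=1,X_1=x)=(p+\kappa C)\,\nu(x)+\frac{\lambda(1,x)-p\,\nu(x)}\delta .$$
This defines a distribution when $\lambda$ is close enough to uniform. Let $X_0$ be binary and independent of $X_1$ given $I_0$, with mean $\frac12$ and $\operatorname{Cov}(I_0,X_0)=-C$.

By Step 4, $EI_1=p$. By (6) and Step 3, $\operatorname{Cov}(I_1,\mathbf 1\{X_1=x\})=\lambda(1,x)-p\,\nu(x)$. Hence $\lambda_1=\lambda$.

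Since $\delta\operatorname{Cov}(I_0,X_1)=C$, (4) gives $D(\lambda)=\kappa C(\lambda)$. This identity extends to all $\lambda$, and (7) then gives $b\equiv\delta$. Consequently
$$q(j,x;\lambda)=\delta j+(1-\delta)p(\lambda)+\kappa C(\lambda).$$

The constant $\kappa$ was determined by binary distributions, so it does not depend on $\mathcal X$. Finally take $X=1-I$, so that $C=-p(1-p)$, and let $p\to0$. Nonnegativity of $q(0,1;\lambda)$ forces $\kappa\le1-\delta$. This is (1) with $\sigma=\kappa/(1-\delta)\in(0,1]$. ∎

## B The Proof of Theorem 3

Let $J_c$ indicate whether individual $c$ uses a fixed optimal routine. In this appendix $p$, $\bar g$ and $\operatorname{Cov}$ are empirical averages over the $N$ individuals. Primes denote the next round, and expectations are conditional on the current configuration. Put
$$\theta=\frac{1-\varepsilon}2\in\Big[\frac14,\frac12\Big],\qquad L=p+\theta\operatorname{Cov}(J,v(S)),\qquad Y=L+\frac1N .$$
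Then $p/2\le L\le\min\{3p/2,1\}$. Write $M=EY'$ and $\bar p=Ep'$.

**Drift.** Let $\mathcal G$ denote this round's payoffs and next states. Given $\mathcal G$, the $J'_c$ are independent, with means
$$\delta J_c+(1-\delta)\big[(1-\varepsilon)p+\theta\operatorname{Cov}(J,X)\big]+K/N .$$
Set $Z_c=(1-\delta)X_c+\delta v(S_c')$. As in Lemma 1,
$$E[L'\mid\mathcal G]=p+\frac{K(1-np)}N+\theta\operatorname{Cov}(J,Z),\qquad M-Y=\theta p\bar g+\frac{K(1-np)}N.\tag{10}$$
Since $|\operatorname{Cov}(J,X)|\le p$, the mean $E[p'\mid\mathcal G]$ lies between $p/4+K/N$ and $3p/2+K/N$. It is therefore at least $\bar p/6$. Also,
$$p/8\le\bar p/2\le M\le3\bar p/2+1/N .$$

**Fluctuations.** We can write $L'$ as an average of the $J_c'$ multiplied by $\mathcal G$-measurable weights in $[\frac12,\frac32]$. Thus $E\operatorname{Var}(L'\mid\mathcal G)\le9\bar p/(4N)$. The $Z_c$ are independent and lie in $[0,1]$, so $\operatorname{Cov}(J,Z)=N^{-1}\sum_c(J_c-p)Z_c$ has variance at most $p/(4N)$. Together these give
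$$\operatorname{Var}Y'\le3\bar p/N\le6M/N.$$

If $Y'<M/36$, then $p'<\bar p/12$. By the Chernoff bound, applied given $\mathcal G$, this has probability at most $e^{-N\bar p/48}$. Using $Y'\ge1/N$,
$$E\frac{(Y'-M)^2}{Y'}\le\frac{216}N+NM^2e^{-N\bar p/48}\le\frac{K_0}N,$$
where $K_0=216+\sup_{u\ge0}(1+3u/2)^2e^{-u/48}$. The inequality $\ln u\ge(u-1)-(u-1)^2/u$, with $u=Y'/M$, now gives
$$E\ln Y'\ge\ln M-\frac{K_0}{NM}.$$

**Conclusion.** Take $K=2K_0+1$. By (10), $M\le2p+(K+1)/N$. Using $\ln(M/Y)\ge(M-Y)/M$ and $\bar g\le1$, we obtain
$$E\ln Y'-\ln Y\ge\frac{\theta p\bar g+(K+1)/(2N)}M-\frac{Knp}{NM}\ge\frac{\bar g}8-\frac{8Kn}N .$$
Since $1/N\le Y\le1+1/N$, the expected gaps in any $T$ consecutive rounds sum to at most $8\ln(N+1)+64KnT/N$. Now apply (2). ∎

## C The Proof of Theorem 4

Here $K$ denotes constants that depend only on $\delta$ and $|\mathcal S|$ and may change from line to line. We take $\sigma\le\frac12$ and reduce it finitely many times, in terms of these constants only. An unmarked norm is the maximum norm.

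**Step 1: a corrected policy.** Computing within group $s$, let
$$m_t(s,a)=\Pr(I_t=a,S_t=s),\qquad m_t(s)=\Pr(S_t=s).$$
Define $\Gamma_t(s,a)\in\mathbb R^{\mathcal S}$ by $\Gamma_t(s,a)\cdot w=\operatorname{Cov}(\mathbf 1\{I_t=a\},w(S_t))$, and let $\gamma_t(s,a)=\|\Gamma_t(s,a)\|_1$. Then $\sum_a\Gamma_t(s,a)=0$, $\gamma_t(s,a)\le2p_t(a|s)$ and $\Gamma_0=0$.

By (1), $m_t(s,a)\ge(1-\delta)(1-\sigma)p_{t-1}(a|s)m_t(s)$ and $p_t(a|s)\le(1+\sigma)p_{t-1}(a|s)$. Hence
$$m_t(s,a)\ge\tfrac13(1-\delta)\,p_t(a|s)\,m_t(s).\tag{11}$$
This also holds at $t=0$, by independence.

For $w\in[0,1]^{\mathcal S}$, the numbers $p_t(a|s)+\sigma\Gamma_t(s,a)\cdot w$ form a mixed stationary policy lying between $p_t/2$ and $3p_t/2$. Its normalized value is continuous in $w$. By Brouwer's theorem we can choose $v_t$ to be the value of the policy
$$\pi_t(a|s)=p_t(a|s)+\sigma\Gamma_t(s,a)\cdot v_t .$$

Put $\Delta_t=v_{t+1}-v_t$ and
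$$\alpha_t(s,a)=(1-\delta)r(s,a)+\delta Q(\cdot|s,a)\cdot v_t-v_t(s),$$
$$h_t(s)=\sum_ap_t(a|s)\alpha_t(s,a),\qquad\hat\alpha_t(s,a)=\alpha_t(s,a)-h_t(s).$$
Then $|\alpha_t|\le1$ and $\sum_a\pi_t(a|s)\alpha_t(s,a)=0$.

In round $t$, group $s$ faces a dynamic bandit in which
$$-g_{v_t}(a,s')=h_t(s')+\mathbf 1\{s'=s\}\hat\alpha_t(s,a).$$
Lemma 1 therefore gives
$$\begin{aligned}\frac{\pi_{t+1}(a|s)-\pi_t(a|s)}\sigma={}&m_t(s,a)\hat\alpha_t(s,a)-p_t(a|s)\sum_bm_t(s,b)\hat\alpha_t(s,b)\\&+\Gamma_t(s,a)\cdot h_t+\Gamma_{t+1}(s,a)\cdot\Delta_t .\end{aligned}\tag{12}$$
Let $Q^\pi$ be the transition matrix of a policy $\pi$. Subtracting the linear equations for the two values gives
$$\Delta_t=(\mathrm{Id}-\delta Q^{\pi_{t+1}})^{-1}e_t,\qquad e_t(s)=\sum_a(\pi_{t+1}-\pi_t)(a|s)\,\alpha_t(s,a).\tag{13}$$

**Step 2: gains and errors.** Define
$$G_t(s)=\sum_am_t(s,a)\hat\alpha_t(s,a)^2,\qquad G_t=\sum_sG_t(s),$$
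$$Z_t=\sum_{s,a}(\gamma_t+\gamma_{t+1})|\alpha_t|\le4|\mathcal S|,\qquad R_t=\sum_{s,a}\gamma_t\alpha_t^2 .$$
Since $h_t(s)=\sum_a(p_t-\pi_t)(a|s)\alpha_t(s,a)$, we have $\|h_t\|\le\sigma Z_t$.

Multiply (12) by $\alpha_t(s,a)$ and sum over $a$. The first line contributes exactly $G_t(s)$, so
$$|e_t(s)-\sigma G_t(s)|\le\sigma Z_t(\sigma Z_t+\|\Delta_t\|).$$
Also $\|\Delta_t\|\le\|e_t\|/(1-\delta)$. For small $\sigma$ these inequalities give
$$\|\Delta_t\|\le K(\sigma G_t+\sigma^2Z_t^2),\qquad|e_t(s)-\sigma G_t(s)|\le K\sigma^2(G_t+Z_t^2).\tag{14}$$

**Step 3: the gains dominate.** By (1),
$$\Gamma_{t+1}(s,a)=\delta\Gamma_t(s,a)Q^{p_t}+\delta\sum_b\big(\mathbf 1\{a=b\}-p_t(a|s)\big)m_t(s,b)\big(Q(\cdot|s,b)-Q^{p_t}(s,\cdot)\big).$$
With (11) this implies $\gamma_{t+1}(s,a)\le\delta\gamma_t(s,a)+Km_t(s,a)$. Since $\alpha_t^2\le2\hat\alpha_t^2+2\|h_t\|^2$,
$$\sum_{s,a}\gamma_{t+1}\alpha_t^2\le\delta R_t+K(G_t+\sigma^2Z_t^2).\tag{15}$$

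The Cauchy-Schwarz inequality and (15) give $Z_t^2\le K(R_t+G_t+\sigma^2Z_t^2)$. For small $\sigma$, therefore, $Z_t^2\le K(R_t+G_t)$.

Moreover, $|\alpha_{t+1}^2-\alpha_t^2|\le4\|\Delta_t\|$. By (14) and (15), for small $\sigma$,
$$R_{t+1}\le(\delta+K\sigma^2)R_t+KG_t\le\tfrac{1+\delta}2R_t+KG_t .$$
As $R_0=0$, it follows that $\sum_{t\le T}Z_t^2\le K\sum_{t\le T}G_t$ for every $T$.

The inverse matrix in (13) is entrywise at least the identity and has row sums $1/(1-\delta)$. Summing (13) over states and rounds, and using (14), we get
$$|\mathcal S|\ge\sum_s\big(v_{T+1}(s)-v_0(s)\big)\ge(\sigma-K\sigma^2)\sum_{t\le T}G_t .$$
For small $\sigma$, the sequences $G_t$, $Z_t^2$ and $\|\Delta_t\|$ are thus summable. Hence $v_t$ and $\alpha_t$ converge to limits $v_\infty$ and $\alpha_\infty$, and $h_t\to0$.

**Step 4: the limit is optimal.** For every nonempty proper subset of $\mathcal S$ there is a state outside it from which every action enters it with positive probability. Otherwise some policy would never leave the complement. Starting from $\{s\}$ and adding such states one at a time, we find $\eta>0$ with
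$$\sum_{u=t}^{t+|\mathcal S|}m_u(s)\ge\eta\quad\text{for all }t.$$

Suppose $\alpha_\infty(s,a)>0$. Divide (12) by $\pi_t(a|s)$, which is positive. The last three terms then tend to zero, because $|\sum_bm_t\hat\alpha_t|\le\sqrt{G_t}$ and $\gamma_t+\gamma_{t+1}\le K\pi_t$. By (11) there is $c>0$ such that
$$\pi_{t+1}(a|s)/\pi_t(a|s)\ge1+c\,m_t(s)-o(1).$$
Over each sufficiently late block of $|\mathcal S|+1$ rounds, $\pi_t(a|s)$ is multiplied by at least $1+c\eta/2$. This is impossible for a probability.

Thus $\alpha_\infty\le0$, which implies $v_\infty\ge v$ by monotonicity of the Bellman operator. Each $v_t$ is the value of a policy, so $v_\infty=v$. Therefore $-\alpha_\infty(s,a)$ is the gap of action $a$ in state $s$. Since $h_t\to0$, the share of every action with a positive gap tends to zero. ∎
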